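# The Cube-Root Threshold for Decision-Theoretic Clustering of Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces $m$ known opponents, but can prepare only $k$ responses, must decide which opponents share a response. Bard, Nicholas, Szepesvári, and Bowling (2015) gave an efficient greedy algorithm for this problem in extensive-form games and showed that its worst-case approximation ratio is $\Theta(\sqrt m)$. We determine the best exponent that any efficient algorithm can achieve: it is $1/3$. We give a deterministic polynomial-time algorithm with ratio $O((m\log (mS))^{1/3})$ for every perfect-recall game with nonnegative utilities and $S$ sequences. It extends to every segmentation problem whose best responses are computed by a $(\max,+)$ dynamic program. We then show that a ratio of $m^{1/3-\varepsilon}$ is impossible unless 3SAT has a randomized $2^{O(\nu^{1-\gamma})}$-time algorithm on $\nu$ clauses for some $\gamma>0$. This holds even when each player moves once. The two bounds also determine the exponent for every $k\le\sqrt m$. Below $k=m^{1/3}$ the trivial ratio $k$ is optimal, and above it the ratio is essentially $\sqrt{m/k}$.

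## 1 Introduction

A clustering of opponents is useful to an agent when each cluster can be exploited by a single response. Kleinberg, Papadimitriou, and Raghavan (1998; 2004) called objectives of this kind *segmentation problems*. When the responses can be listed, a constant-factor approximation is available. A game tree, however, has exponentially many responses. Bard *et al.* (2015) observed that the best response to any one cluster is still easy to compute, and used this to merge clusters greedily. Their algorithm is within a factor $\min(k,m/k)\le\sqrt m$ of the best partition of $m$ opponents into $k$ clusters. They proved that $\sqrt m$ is tight for this algorithm up to a factor of two. This leaves open how well the problem itself can be approximated.

Their worst-case example suggests where to look. Place $k^2$ opponents in a square grid. Each has a private weakness worth 2, and the opponents in each column share a weakness worth 1. A response attacks one weakness. Any pair of opponents has value 2, whether or not they share a column, so a tiny perturbation can lead the greedy algorithm to build the rows. The rows earn about $2k$, while the columns earn $k^2$. Yet each column is easy to see *inside* the best-response computation, as the set of opponents that score highest on one branch. In a general game a shared weakness may be spread over many decisions, and the question is how much of it remains visible.

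In this paper we answer that question. Our algorithm ranks the opponents in each of polynomially many parts of the best-response computation, and uses the top of each ranking as a candidate cluster. We show that whenever these candidates are all poor, a pairwise independent random partition is good. Up to logarithmic factors, this gives ratio $m^{1/3}$, and ratio $\min(k,\sqrt{m/k})$ when $k\le\sqrt m$. We then prove matching hardness under a weak form of the randomized Exponential Time Hypothesis. The table summarizes the results for $k=\Theta(m^\alpha)$, with $\tilde O$ hiding logarithms of $m$ and of the game size.

| Number of clusters | Bard *et al.* | Our algorithm | Hard to achieve |
|---|---|---|---|
| $0\le\alpha<1/3$ | $k$ | $k$ | $(1-\varepsilon)k$ |
| $1/3\le\alpha\le 1/2$ | $O(k)$ | $\tilde O(\sqrt{m/k})$ | $(m/k)^{1/2-\varepsilon}$ |
| worst case over all $k$ | $\sqrt m$ | $\tilde O(m^{1/3})$ | $m^{1/3-\varepsilon}$ |

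At $k=\sqrt m$, where greedy merging is at its worst, the correct ratio is therefore about $m^{1/4}$. The hardness also survives a large number of extra clusters. Even with $m^{1/2-\varepsilon}$ clusters, an efficient algorithm cannot guarantee noticeably more than half the utility of the best *two*.

## 2 Background

We first define the problem and review what is known about it, and then recall the sequence form of a game.

### 2.1 Segmentation Problems

Let $E$ be a set of $m$ **entities**, $R$ a set of **responses**, and $u:E\times R\to\mathbb R_{\ge0}$ a utility function. For $C\subseteq E$ and a family $P$ of disjoint subsets of $E$, write

$$u(C)=\max_{r\in R}\sum_{e\in C}u(e,r),\qquad u(P)=\sum_{C\in P}u(C).$$

Let $u_k^*(F)$ be the largest utility of a partition of $F\subseteq E$ into at most $k$ sets, and let $u_k^*=u_k^*(E)$. Given $1\le k\le m$, an algorithm has **ratio** $\rho$ if it returns a partition $P$ of $E$ into $k$ sets with $u_k^*\le\rho\, u(P)$.

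The set function $u$ is monotone and subadditive. Hence any family of at most $k$ disjoint sets can be completed to a $k$-element partition without losing utility. For every partition $P$ of $E$ and all $F,F'\subseteq E$, we also have

$$u_k^*\le k\,u(E)\le k\,u(P),\qquad u_k^*(F\cup F')\le u_k^*(F)+u_k^*(F'). \tag{1}$$

When $R$ is listed explicitly, the algorithm of Nemhauser, Wolsey, and Fisher (1978) gives a constant ratio. Lu and Boutilier (2011) use it for budgeted social choice. Dughmi, Immorlica, and Roth (2014) obtain a constant ratio for a related signaling problem when the prior has constant support. Some particular exponential response spaces have also been studied. Alon and Sudakov (1999) give an approximation scheme for hypercube segmentation with fixed $k$, while Saket (2010) conditionally rules one out for two catalogs. Ivanov and Ben-Porat (2024) consider Markov decision processes with a budget of $k$ policies and prove convergence to a local optimum.

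In auction terminology, our problem is welfare maximization with $k$ identical XOS bidders. For general XOS bidders, value queries give ratio $O(\sqrt m)$ (Dobzinski, Nisan, and Schapira 2010), and polynomially many such queries cannot improve the exponent (Mirrokni, Schapira, and Vondrák 2008). We know of no earlier algorithm with exponent below $1/2$ for extensive-form games or for factored utilities, and of no earlier computational hardness for them that is polynomial in $m$.

### 2.2 Extensive-form Games

Consider an explicitly given game tree in which our agent has perfect recall. The entities are opponent strategies, and $u(e,r)$ is the agent's expected payoff. A **sequence** $\sigma$ of the agent is either the empty sequence $\varnothing$ or a pair $(I,a)$ of an information set and an action. Let $S$ be the number of sequences. Each information set has one parent sequence, and we write $\mathrm{ch}(\sigma)$ for the information sets with parent $\sigma$.

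A pure strategy $r$ plays a set of sequences $\Sigma(r)$. This set consists of $\varnothing$ and exactly one $(I,a)$ for each $I$ whose parent is in $\Sigma(r)$. One can efficiently compute vectors $c_\sigma\in\mathbb R^E$ with

$$u(e,r)=\sum_{\sigma\in\Sigma(r)}c_\sigma(e)$$

(Koller, Megiddo, and von Stengel 1994). Pure strategies suffice to attain $u(C)$.

## 3 Opening the Response Oracle

Bard *et al.* treat the best-response computation as an oracle. We now describe its internal structure, give examples, and present an algorithm that uses this structure.

### 3.1 Response Circuits

A **response circuit** is a directed acyclic graph of gates with a designated output. Each gate $g$ defines a set $X_g\subseteq\mathbb R_{\ge0}^E$.

- An *input gate* is labelled by an entity $e$ and a rational $w\ge0$, and $X_g=\{w\mathbf 1_e\}$.
- A *choice gate* with inputs $g_1,g_2$ has $X_g=X_{g_1}\cup X_{g_2}$.
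- A *sum gate* with inputs $g_1,g_2$ has $X_g=X_{g_1}+X_{g_2}$, the set of all pairwise sums.

Write $x(C)=\sum_{e\in C}x(e)$. The circuit represents a segmentation problem if $u(C)=\max_{x\in X_{\rm out}}x(C)$ for every $C$. We can then compute $u(C)$ in one pass, taking maxima at choice gates and adding at sum gates.

A **derivation** of $x\in X_g$ is a tree obtained by unfolding the circuit from $g$, following one input of each choice gate and both inputs of each sum gate, whose leaves add up to $x$. Let $n$ be the largest number of leaves in a derivation from the output, and put

$$L=\max(1,\,2\log_2 n).$$

**Example: Extensive-form Games.** The vectors $c_\sigma$ may have negative entries even though $u\ge0$. We remove them by a change of potential, as in reward shaping (Ng, Harada, and Russell 1999). Working up from the leaves and taking minima coordinatewise, define

$$b_\sigma=c_\sigma+\sum_{I\in\mathrm{ch}(\sigma)}b_I,\qquad b_I=\min_a b_{(I,a)}.$$

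Put $w_\varnothing=b_\varnothing$ and $w_{(I,a)}=b_{(I,a)}-b_I$. These vectors are nonnegative, since $b_\varnothing(e)=\min_r u(e,r)$. In the sum $\sum_{\sigma\in\Sigma(r)}w_\sigma$, each $b_I$ that occurs is added once and subtracted once. The sum therefore equals $\sum_{\sigma\in\Sigma(r)}c_\sigma$.

Now build a choice among the actions at each $I$, and at each $\sigma$ the sum of $w_\sigma$ and the gates for $\mathrm{ch}(\sigma)$. This circuit has $O(mS)$ gates and $n\le mS$. If $u$ itself takes negative values, setting $w_\varnothing=0$ gives a circuit for $u(e,r)-\min_{r'}u(e,r')$, which has the same optimal partitions.

**Example: Factored Utilities.** In the social choice example of Bard *et al.*, a response selects an *option* $r_i$ for each of several *features* $i$. The utility is $u(e,r)=\sum_i u_i(e,r_i)$, where the tables $u_i$ are given explicitly. Up to scaling, this is a zero-sum game in which each player moves once. The opponent secretly picks $e$, chance shows the agent a uniformly random feature, and the agent picks an option.

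**Example: Other Dynamic Programs.** The usual recurrence for selecting a fixed number of items gives a polynomial-size circuit for catalog segmentation, with $n$ polynomial in the input size. Next, consider a Markov decision process with horizon $T$, nonnegative entity-specific rewards, and shared probabilities that are multiples of $1/D$. Clear denominators in Bellman's recurrence and form integer multiples by repeated doubling. This gives a polynomial-size circuit with $L=O(\log m+T\log 2D)$.

### 3.2 A Shortlist Algorithm

We will look at the part of a derivation that lies between two gates, in the manner of the gate quotients of Valiant *et al.* (1983). For gates $g,g'$, let $X_{g,g'}$ be the set of vectors of derivations from $g$ in which one occurrence of $g'$ is left unexpanded and contributes zero. Thus $X_{g,g}=\{0\}$, and for $g\ne g'$,

$$X_{g,g'}=\begin{cases}\emptyset & g\text{ an input gate},\\ X_{g_1,g'}\cup X_{g_2,g'} & g\text{ a choice gate},\\ (X_{g_1,g'}+X_{g_2})\cup(X_{g_1}+X_{g_2,g'}) & g\text{ a sum gate}.\end{cases}$$

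Also put $X_{g,\bot}=X_g$. A **window** is a pair $\pi=(g,g')$ or $\pi=(g,\bot)$ with $X_\pi\neq\emptyset$. Define

$$u_\pi(C)=\max_{x\in X_\pi}x(C),\qquad h_\pi(e)=u_\pi(\{e\}).$$

We call $h_\pi(e)$ the **score** of $e$ in $\pi$. For a circuit with $N$ gates, the recurrence gives all scores in $O(N^2m)$ arithmetic operations.

We also use a standard pairwise independent family of partitions. Let $K$ be the largest power of two that is at most $k$. Embed $E$ in a field of characteristic two with at most $2m$ elements. For each pair $a,b$ of field elements, group the entities by the first $\log_2K$ bits of $ae+b$. We call these $O(m^2)$ partitions the **hash partitions**.

> **Algorithm 1** Shortlist clustering
>
> **Require:** a response circuit on $E$, and $k$
>
> 1. Record every hash partition.
> 2. Record the family of the $k$ singletons of largest utility.
> 3. Set $F\leftarrow E$. While $|F|\ge 2k$, perform a *round*:
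>    - Set $t\leftarrow\min(k,\lfloor |F|/(2k)\rfloor)$ and $Z\leftarrow\emptyset$.
>    - For each window $\pi$, let the **shortlist** $W_\pi$ consist of $t$ entities of $F$ with the highest scores $h_\pi$.
>    - For $j=1,\dots,k$, let $D_j$ be a set of largest utility $u$ among the sets $W_\pi\setminus Z$, and set $Z\leftarrow Z\cup D_j$.
>    - Record $\{D_1,\dots,D_k\}$ and set $F\leftarrow Z$.
> 4. **Return** the recorded family of largest utility, completed to a $k$-element partition.

Each round continues with the entities that it *selected*, because the analysis of a round accounts for those that it did not select. Since $|Z|\le kt\le|F|/2$, there are at most $\log_2m$ rounds, and the algorithm runs in polynomial time. Taking the best of a few complementary solutions is a familiar plan, used for dense subgraphs by Feige, Kortsarz, and Peleg (2001) and for label cover by Charikar, Hajiaghayi, and Karloff (2011).

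## 4 Theoretical Results

Theorem 1 bounds the ratio of Algorithm 1. Theorem 2 shows that no efficient algorithm has a better exponent.

### 4.1 The Approximation Guarantee

**Theorem 1.** *For every response circuit and every $1\le k\le m$, Algorithm 1 has ratio $O((mL)^{1/3})$. Its ratio is also at most*

$$\min\Big\{k,\ \frac mk,\ O\Big(\sqrt{Lm/k}+\sqrt{Lk}\,\log 2k\Big)\Big\}.$$

*For extensive-form games with nonnegative $u$, these bounds hold with $L=O(\log (2mS))$.*

Let $B$ denote the utility of the returned partition. The proof uses three lemmas. The first is a version of Brent's (1974) balanced decomposition of an expression tree.

**Lemma 1.** *For every $x\in X_{\rm out}$ there is a rooted tree of depth at most $L$ whose nodes, called pieces, have the following properties. Each piece $p$ carries a window, also written $p$, and a vector $x_p\in X_p$.*

1. *The root carries $x$, and $u_{\rm root}\le u$.*
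2. *The window of a terminal piece is $(g,\bot)$ for an input gate $g$.*
3. *Every other piece $p$ has at most three children $p'$, and $x_p=\sum_{p'}x_{p'}$ and $u_p\ge\sum_{p'}u_{p'}$.*

*Proof.* Take a derivation of $x$ and contract its choice gates. The result is a full binary tree with at most $n$ leaves, whose nodes are labelled by sum and input gates. A *closed* piece $(a,\bot)$ consists of the leaves under a node $a$. An *open* piece $(a,b)$, where $b$ is a descendant of $a$, consists of the leaves under $a$ but not under $b$. The labels of the nodes specify the window of a piece, and its leaves add up to its vector. The whole tree is a closed piece with property 1.

Let $c$ be an internal node in the subtree of $a$, with children $c_1,c_2$. Suppose that either $b=\bot$ or $b$ lies in the subtree of $c_1$. Then $(a,b)$ splits into $(a,c)$, $(c_1,b)$, and $(c_2,\bot)$. Any derivations for these three windows can be joined at $c$, so

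$$X_{a,c}+X_{c_1,b}+X_{c_2,\bot}\subseteq X_{a,b}.$$

This gives property 3. We discard empty pieces and stop at closed pieces with one leaf, which gives property 2.

It remains to choose the splits. We claim that a piece with $\ell$ leaves needs depth at most $2\log_2\ell$ if it is closed, and $2\log_2\ell+1$ if it is open. We use induction on $\ell$, treating closed pieces first.

For a closed piece with $\ell\ge2$, let $c$ be a lowest node in the subtree of $a$ with more than $\ell/2$ leaves under it. All three parts have at most $\ell/2$ leaves. The depth is thus at most $1+(2\log_2(\ell/2)+1)=2\log_2\ell$.

For an open piece, walk from $a$ towards $b$, counting the leaves of the subtrees that hang off the path. Let $c$ be the node at which the count first exceeds $\ell/2$. The two open parts have at most $\ell/2$ leaves each, and the closed part has at most $\ell$. The depth is thus at most $1+2\log_2\ell$. □

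For the next two lemmas, fix a round, with its set $F$, its shortlist length $t$, and its final set $Z$. Let $\theta_\pi=\min_{e\in W_\pi}h_\pi(e)$ be the **cutoff** of window $\pi$. Large cutoffs force some hash partition to be good.

**Lemma 2.** *If windows $\pi_1,\pi_2,\dots$, not necessarily distinct, satisfy $\sum_i u_{\pi_i}\le u$, then $\sum_i\theta_{\pi_i}\le 3B/t$.*

*Proof.* Choose a hash partition at random, and let $Q$ be a uniformly random one of its $K$ classes, counting empty classes. Then $\mathbb E\,u(Q)\le B/K$.

For a window $\pi$, let $Y=|Q\cap W_\pi|$ and $\mu=t/K$. Pairwise independence gives $\mathbb EY=\mu$ and $\mathbb EY^2\le\mu+\mu^2$. Since $t\le k<2K$,

$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac t{K+t}\ge\frac t{3K}.$$

When $Y>0$ we have $u_\pi(Q)\ge\theta_\pi$. Therefore

$$\frac t{3K}\sum_i\theta_{\pi_i}\le\sum_i\mathbb E\,u_{\pi_i}(Q)\le \frac BK. \qquad\square$$

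The main step is to follow the utility of an optimal response up the tree of Lemma 1. At the bottom, all of it lies on the shortlists. At the top, little of it does. Whenever an entity drops off a shortlist, the loss is at most the cutoff. This accounting resembles the analysis of frequent-item summaries (Misra and Gries 1982).

**Lemma 3.** $u_k^*(F\setminus Z)\le 7B\sqrt{L|F|/t}$.

*Proof.* By monotonicity and the choice of $D_j$, every window satisfies $u(W_\pi\setminus Z)\le u(D_j)$ for all $j$. Hence $u(W_\pi\setminus Z)\le B/k$.

Fix $\tau>0$, a vector $x\in X_{\rm out}$, and a set $C\subseteq F\setminus Z$ on which $x(e)\ge\tau$. For every window $\pi$,

$$x(C\cap W_\pi)\le\frac Bk,\qquad\text{and so}\qquad |C\cap W_\pi|\le\frac B{k\tau}. \tag{2}$$

Apply Lemma 1 to $x$, and put $y_p=x_p(C\cap W_p)$ for each piece $p$. In a terminal piece at most one entity has a positive score, and that entity is on the shortlist if it belongs to $F$. Thus $y_p=x_p(C)$ for terminal pieces, and these values add up to $x(C)$.

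Let $p'$ be a child of $p$. Every $e\in F\setminus W_p$ satisfies

$$x_{p'}(e)\le x_p(e)\le h_p(e)\le\theta_p .$$

Summing over the children of $p$ and using (2),

$$\begin{aligned}\sum_{p'}y_{p'}&\le\sum_{p'}x_{p'}(C\cap W_p)+\sum_{p'}x_{p'}\big((C\cap W_{p'})\setminus W_p\big)\\&\le y_p+\frac{3B}{k\tau}\,\theta_p .\end{aligned}$$

We add these inequalities over all nonterminal pieces, which lie on at most $L$ levels. By properties 1 and 3, the functions $u_p$ on any one level sum to at most $u$. Lemma 2 then bounds the cutoffs on that level by $3B/t$ in total. Since $y_{\rm root}\le B/k$ by (2), we obtain

$$x(C)\le\frac Bk+\frac{9LB^2}{k\tau t}. \tag{3}$$

Now take an optimal partition of $F\setminus Z$ and an optimal vector for each cluster. The entities that receive less than $\tau$ contribute at most $|F|\tau$ in total. Applying (3) to the remainder of each cluster gives

$$u_k^*(F\setminus Z)\le |F|\tau+B+\frac{9LB^2}{\tau t}.$$

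The infimum over $\tau$ is $B+6B\sqrt{L|F|/t}$, and $L|F|/t\ge1$. □

*Proof of Theorem 1.* The ratio $k$ follows from (1). The singletons recorded in step 2 show that, for every $F\subseteq E$,

$$u_k^*(F)\le\sum_{e\in F}u(\{e\})\le\max(1,|F|/k)\,B. \tag{4}$$

This gives the ratio $m/k$.

Let $m_i\le m/2^i$ be the size of $F$ at the start of round $i=0,1,\dots$. In that round $m_i/t\le\max(m_i/k,\,4k)$. Fewer than $2k$ entities remain after the last round. Combining (1), (4), and Lemma 3,

$$u_k^*\le B\Big(2+\sum_i7\sqrt{Lm_i/k}+\sum_i\min\big\{m_i/k,\ 14\sqrt{Lk}\big\}\Big).$$

The first sum is $O(\sqrt{Lm/k})$. The first round selects at most $k^2$ entities, so there are at most $\log_2 2k$ rounds. The second sum is therefore $O(\sqrt{Lk}\log 2k)$, which proves the displayed bound of the theorem.

Since $\min(a,b)\le a^{1/3}b^{2/3}$, the second sum is also at most $\sum_i(196Lm_i)^{1/3}=O((mL)^{1/3})$. If $k\ge(mL)^{1/3}$, the first sum is $O((mL)^{1/3})$ as well. Otherwise the ratio $k$ suffices. □

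### 4.2 A Matching Lower Bound

We use the following assumption.

**Hypothesis.** *There is no $\gamma>0$ for which a bounded-error randomized algorithm decides 3SAT formulas with $\nu$ clauses in time $2^{O(\nu^{1-\gamma})}$.*

This is implied by the randomized Exponential Time Hypothesis, through sparsification (Impagliazzo, Paturi, and Zane 2001). It asks for much less, since it is compatible with a running time of $2^{\nu^{1-o(1)}}$. The MIT Hardness Group (2026) discusses assumptions of this weaker kind.

**Theorem 2.** *Assume the Hypothesis, and fix rationals $0\le\alpha<1$ and $0<\varepsilon<1/2$. Given a factored utility with $0/1$ tables and an integer $k\ge2$ with $k=\Theta(m^\alpha)$, no randomized polynomial-time algorithm distinguishes between the following cases:*

**(a)** $u_k^*=k\cdot u(E)$;

**(b)** $u_j^*\le\big(1+\varepsilon+j\,(m/k)^{-1/2+\varepsilon}\big)\cdot u(E)$ *for every $j\ge1$.*

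*This holds even for instances of size $\exp((\log m)^{O(1)})$, and with $k=2$ when $\alpha=0$.*

On these instances $L$ is polylogarithmic in $m$, so the theorem can be compared directly with Theorem 1.

The reduction works with assignments to blocks of about $\sqrt\nu$ clauses. This is the birthday repetition of Aaronson, Impagliazzo, and Moshkovitz (2014), which Manurangsi (2017) and Dinur and Manurangsi (2018) applied to dense subgraphs and constraint satisfaction. To reach the exact exponent we need soundness that holds against long lists of assignments and is nearly the inverse square root of the number of blocks. Lemmas 4 and 5 provide this. We then take a product and hash the assignments down to $k$ values, which Lemma 6 justifies.

We start from the quasi-linear PCP theorem (Dinur 2007), combined with the bounded-occurrence reduction of Papadimitriou and Yannakakis (1991). Together they give constants $0<\delta<1$ and $\Delta$, and a polynomial-time map from 3SAT formulas with $\nu$ clauses to 3CNF formulas $\Phi$ with $\nu(\log\nu)^{O(1)}$ clauses. Each variable of $\Phi$ occurs in at most $\Delta$ clauses. If the original formula is satisfiable, so is $\Phi$. Otherwise, every assignment violates at least a $\delta$ fraction of the clauses of $\Phi$.

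By adding clauses on fresh variables and decreasing $\delta$, we may assume that $\Phi$ has exactly $q^2$ clauses for a large prime $q$. Place the clauses on the points of $\mathbb F_q^2$ by a uniformly random bijection. Let $\mathcal L$ be the set of $q^2$ non-vertical lines.

The variables of a line are the variables of its $q$ clauses. A **view** is a line together with an assignment to its variables that satisfies its clauses. Two views on distinct lines **conflict** if they disagree on a variable. For an assignment $z$, we write $z|_\ell$ for the line $\ell$ together with the restriction of $z$ to its variables. Put

$$\kappa=\frac8\delta,\qquad \chi=6\lceil\log_2q\rceil+3,\qquad\beta=\frac{\delta}{36\Delta\chi}.$$

**Lemma 4.** *Suppose that $\Phi$ is unsatisfiable. With probability $1-o(1)$ over the placement, every set of $M\ge\kappa q$ views on distinct lines contains at least $\beta M^2$ ordered conflicting pairs.*

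*Proof.* We first show that, with probability $1-o(1)$, any two distinct lines share at most $\chi$ variables. Call two distinct clauses adjacent if they share a variable. There are at most $3\Delta q^2/2$ adjacent pairs. Let $j=\lceil\log_2q\rceil$. Two fixed lines cover at most $2q$ points, so the probability that they contain $j$ disjoint adjacent pairs is at most

$$\frac{(3\Delta q^2/2)^j}{j!}\Big(\frac2q\Big)^{2j}=\frac{(6\Delta)^j}{j!}=q^{-\omega(1)}.$$

With probability $1-o(1)$ this happens for no pair of lines. For any two lines, a maximal matching then supplies fewer than $2j$ clauses that meet every adjacent pair in their union. A shared variable occurs in one of these clauses or in the clause at the intersection point. There are thus at most $6j+3=\chi$ shared variables.

Now fix the $M$ views. Let $a_p$ be the number of their lines through the point $p$, so that the average of $a_p$ is $\mu=M/q$. Two lines meet at most once, and hence

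$$\sum_p(a_p-\mu)^2=\sum_pa_p^2-M^2\le Mq .$$

It follows that at most $4q^3/M\le\delta q^2/2$ points have $a_p<\mu/2$.

Let $z$ give each variable its majority value among the views that contain it, breaking ties arbitrarily. There are at least $\delta q^2/2$ points $p$ where $a_p\ge\mu/2$ and $z$ violates the clause. Every view through such a point disagrees with $z$ on a variable of that clause. So for one of these variables at least $\mu/6$ views disagree with $z$, and by the majority rule at least $\mu/6$ views agree with it.

We obtain at least $\delta q^2/(2\Delta)$ distinct variables in this way. Each accounts for at least $\mu^2/18$ ordered conflicting pairs, and each pair is counted at most $\chi$ times. The number of pairs is therefore at least $\beta M^2$. □

The next lemma uses a weighted form of the container method of Kleitman and Winston (1982). Blais and Seth (2023) used containers in a similar way to show that a random sample of vertices has no large clique. Our weights are chosen to limit the number of lines in a container, however many views it holds.

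**Lemma 5.** *Suppose that the conclusion of Lemma 4 holds. Let $\Lambda$ be a nonempty set of views, and put $H=1+\ln|\Lambda|$. If $J$ is a uniformly random set of $d\le q/\kappa$ lines, then*

$$\mathbb E_J\max_z\big|\{\ell\in J: z|_\ell\in\Lambda\}\big|\le \frac{3H^3}\beta ,$$

*where $z$ ranges over all assignments.*

*Proof.* Given $z$, we run the following process. Initially every view in $\Lambda$ is *live*. Let $n_\ell$ be the current number of live views on $\ell$, and give each of them weight $1/n_\ell$. The total weight $M$ is the number of lines with a live view.

Suppose that $M\ge\kappa q$. Choose one live view independently and uniformly on each of these lines, and take expectations in Lemma 4. The products of the weights, summed over ordered conflicting pairs of live views, total at least $\beta M^2$. Hence some live view conflicts with live views of total weight at least $\beta M$. Select the first such view in a fixed order.

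- If it disagrees with $z$, delete it.
- If it agrees with $z$, mark it and delete all views that conflict with it.

Repeat until $M<\kappa q$, and let $Y_z$ be the set of lines that still have a live view. Every step deletes a view, so the process ends. No view that agrees with $z$ is ever deleted, so

$$\{\ell: z|_\ell\in\Lambda\}\subseteq Y_z,\qquad |Y_z|<\kappa q .$$

To count the possible sets $Y_z$, consider the potential

$$\Psi=\sum_\ell\sum_{i=1}^{n_\ell}\frac1i\le MH.$$

Deleting $i$ views on $\ell$ lowers $\Psi$ by at least $i/n_\ell$. Each marking step therefore lowers $\Psi$ by at least $\beta M\ge\beta\Psi/H$. Initially $\Psi\le|\Lambda|$. After any marking step $\Psi\ge1$, since marked views stay live. So at most $H^2/\beta$ views are marked.

The set of marked views determines the whole run, because a selected view agrees with $z$ exactly when it belongs to that set. The number of distinct sets $Y_z$ is thus at most $(|\Lambda|+1)^{H^2/\beta}\le\exp(H^3/\beta)$.

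For each such set $Y$,

$$\mathbb E\,2^{|J\cap Y|}=\sum_{Y'\subseteq Y}\Pr[Y'\subseteq J]\le(1+d/q^2)^{\kappa q}\le\exp(1).$$

By Jensen's inequality,

$$\mathbb E\max_Y|J\cap Y|\le\log_2\sum_Y\mathbb E\,2^{|J\cap Y|}\le\frac{1+H^3/\beta}{\ln2}\le\frac{3H^3}\beta. \qquad\square$$

**The instance.** Put

$$\eta=\varepsilon/3,\qquad s=\lceil q^\eta\rceil,\qquad d=\lfloor q^{1-2\eta}\rfloor,\qquad V=\mathcal L^s,$$

and let $k=\max(2,\lceil|V|^{\alpha/(1-\alpha)}\rceil)$. The entities are $E=V\times\mathbb Z_k$. Thus $m/k=q^{2s}$ and $k=\Theta(m^\alpha)$.

Let $\Omega$ be the set of $s$-tuples of views. For $\omega\in\Omega$, let $v(\omega)\in V$ be its tuple of lines. Choose a uniformly random function $\varphi:\Omega\to\mathbb Z_k$.

A *feature* is a tuple $J=(J_1,\dots,J_s)$ of $d$-element sets of lines. An *option* for $J$ is a pair $(z,c)$, where $c\in\mathbb Z_k$ and $z=(z_1,\dots,z_s)$. Here $z_i$ assigns the variables of the lines in $J_i$ and satisfies all clauses on those lines. If some feature has no option, then $\Phi$ is unsatisfiable and the reduction stops with that answer. Define

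$$\mathrm{Box}(J,z)=\{(z_1|_{\ell_1},\dots,z_s|_{\ell_s}):\ell_i\in J_i\text{ for all }i\}\subseteq\Omega .$$

The option $(z,c)$ gives utility 1 to the $d^s$ entities $(v(\omega),\varphi(\omega)+c)$ with $\omega\in\mathrm{Box}(J,z)$, and 0 to all others.

Given $C\subseteq E$ and a triple $(J,z,c)$, call $\omega\in\mathrm{Box}(J,z)$ a **hit** if $(v(\omega),\varphi(\omega)+c)\in C$. After rescaling so that $u(E)=1$,

$$u(C)=d^{-s}\,\mathbb E_J\max_{(z,c)}\ (\text{number of hits of }(J,z,c)), \tag{5}$$

where $J$ is uniform. For a fixed triple, the expected number of hits over the choice of $\varphi$ is

$$\mu_J(C)=\frac1k\,\big|C\cap(J_1\times\dots\times J_s\times\mathbb Z_k)\big| .$$

Averaging over $J$ gives $\mathbb E_J\,\mu_J(C)=d^s|C|/m$.

Let $A$ be the number of triples, and put $w=\log_2(4A)/\varepsilon$. We have $A\le k(q^{2d}2^{3qd})^s=2^{O(q^{2-\eta})}$, so $w=O(q^2)$.

**Lemma 6.** *With probability at least $1-2^{-m}$ over $\varphi$, the following holds. For every $C\subseteq E$ there is a set $U\subseteq\Omega$ with $|U|\le md^s$ such that every triple $(J,z,c)$ has fewer than $(1+\varepsilon)\mu_J(C)+w$ hits outside $U$.*

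*Proof.* Call a sequence of triples *rich* for $C$ if each triple $(J,z,c)$ in it has at least $(1+\varepsilon)\mu_J(C)+w$ hits outside the boxes of the earlier triples.

Fix $C$ and a sequence of length $m$. Its $m$ hit counts depend on disjoint sets of values of $\varphi$, so they are independent. Each count $X$ is a sum of independent indicators with mean at most $\mu=\mu_J(C)$. Hence

$$\mathbb E(1+\varepsilon)^X\le\exp(\varepsilon\mu)\le(1+\varepsilon)^{(1+\varepsilon)\mu}.$$

Markov's inequality and the bound $(1+\varepsilon)^{1/\varepsilon}\ge2$ give

$$\Pr[X\ge(1+\varepsilon)\mu+w]\le(1+\varepsilon)^{-w}\le\frac1{4A}.$$

The probability that some $C$ has a rich sequence of length $m$ is therefore at most $2^mA^m(4A)^{-m}=2^{-m}$.

Suppose that no $C$ has one. Given $C$, take a longest rich sequence, and let $U$ be the union of its boxes. Then $|U|\le md^s$. No triple can be appended to the sequence, which is the claimed property. □

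*Proof of Theorem 2.* The tables have $Am$ entries, and $|\Omega|\le(q^22^{3q})^s$. The instance can thus be built in time $2^{O(q^{2-\eta})}\le 2^{O(\nu^{1-\eta/3})}$. Since $\log_2 m\ge q^\eta$, its size is $\exp((\log m)^{O(1)})$.

Suppose that an assignment $z^*$ satisfies $\Phi$. For $v\in V$, let $\omega_v$ be the tuple of restrictions of $z^*$ to the lines of $v$. The sets

$$C_c=\{(v,\varphi(\omega_v)+c):v\in V\},\qquad c\in\mathbb Z_k,$$

partition $E$. At each feature, choose the restrictions of $z^*$ together with $c$. Every element of the box is then a hit for $C_c$. So $u(C_c)=1$ for every $c$, and case (a) holds.

Suppose instead that $\Phi$ is unsatisfiable. With probability $1-o(1)$, the conclusions of Lemmas 4 and 6 both hold. Fix $C\subseteq E$, take $U$ from Lemma 6, and let $\Lambda$ be the set of views occurring in the tuples of $U$. Then $|\Lambda|\le smd^s=q^{O(s)}$, and

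$$|\mathrm{Box}(J,z)\cap U|\le\prod_{i=1}^s\big|\{\ell\in J_i:z_i|_\ell\in\Lambda\}\big| .$$

The sets $J_i$ are independent, and $d\le q/\kappa$ for large $q$. Applying Lemma 5 to each factor gives

$$\mathbb E_J\max_z|\mathrm{Box}(J,z)\cap U|\le\lambda^s,\qquad \lambda=O(s^3\log^4q)=q^{3\eta+o(1)},$$

where $\lambda$ does not depend on $C$. (If $U$ is empty, this is immediate.) By (5) and Lemma 6,

$$u(C)\le(1+\varepsilon)\frac{|C|}m+\frac{\lambda^s+w}{d^s}.$$

For large $q$, the last term is at most

$$q^{-s(1-5\eta-o(1))}\le q^{-s(1-6\eta)}=(m/k)^{-1/2+\varepsilon}.$$

Summing over the clusters of any partition into at most $j$ sets gives case (b).

A polynomial-time algorithm that distinguishes (a) from (b) would thus decide 3SAT with bounded error in time $2^{O(\nu^{1-\eta/3})}$, contrary to the Hypothesis. □

**Corollary 1.** *Assume the Hypothesis, and fix $0<\varepsilon<1/3$ and a rational $0\le\alpha<1$. For factored utilities, and hence for extensive-form games, no randomized polynomial-time algorithm can guarantee any of the following:*

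1. *ratio $(1-\varepsilon)k$ for $2\le k=\Theta(m^\alpha)$, if $\alpha<1/3$;*
2. *ratio $(m/k)^{1/2-\varepsilon}$ for $k=\Theta(m^\alpha)$, if $\alpha\ge1/3$;*
3. *ratio $m^{1/3-\varepsilon}$ for all $k$;*
4. *utility at least $(1/2+\varepsilon)u_2^*$ using at most $m^{1/2-\varepsilon}$ clusters.*

*Proof.* The utility of a partition can be computed efficiently. It therefore suffices to check that each guarantee separates the cases of Theorem 2, applied with a sufficiently small $\varepsilon'$ in place of $\varepsilon$. Normalize so that $u(E)=1$.

If $\alpha<1/3$, case (b) gives $u_k^*\le1+\varepsilon'+o(1)$, which proves item 1. If $\alpha\ge1/3$, it gives $u_k^*=O(k(m/k)^{-1/2+\varepsilon'})$, which proves item 2. Item 3 follows from item 2 with $\alpha=1/3$.

For item 4, take $\alpha=0$ and $j=\lfloor m^{1/2-\varepsilon}\rfloor$. In case (a) the algorithm earns at least $1+2\varepsilon$. In case (b) it earns at most $1+\varepsilon'+o(1)$. □

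## 5 Conclusion

The $\sqrt m$ ratio of greedy merging is not inherent in clustering strategies by utility. The intermediate values of the best-response computation reveal enough to lower the exponent to $1/3$. Under the Hypothesis, no efficient algorithm lowers it further, even in games where each player moves once. Arbitrarily deep game trees therefore have the same worst-case exponent as factored utilities.

Three questions remain. First, for $k=m^\alpha$ with $\alpha>1/2$, our results place the exponent between $(1-\alpha)/2$ and $\min(\alpha/2,\,1-\alpha)$ without determining it. Second, our hard games have size quasi-polynomial in $m$ and come from a randomized subexponential reduction. We do not know whether the same bound holds for games of size polynomial in $m$, or under the assumption $\mathrm P\ne\mathrm{NP}$ alone. Finally, we have not tested the algorithm empirically. The greedy partition can be added to the recorded candidates, so that the result is never worse than greedy merging, and it would be useful to learn how often the shortlists improve on it in poker.
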